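\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{A Universal Quantum Query Speedup for Testing\\ Label-Invariant Properties of Discrete Distributions}
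\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distribution property testing by quantum algorithms that can run the sampler of an unknown distribution forwards and backwards. The speedups known in this model were found one problem at a time. We show that, at constant accuracy, a polynomial speedup in query complexity exists for {\em every} label-invariant property.

More precisely, consider any property of a fixed number of distributions that is unchanged by relabeling their common domain. If $m$ classical samples suffice to test it at $\ell_1$-distance $\eps-\eta$, then $m^{3/4}\cdot\poly(\log m,1/\eta)$ quantum queries suffice to test it at distance $\eps$. The bound does not depend on the domain size, and the classical tester need not be tolerant. The queries are the same for all properties. Only the final decision, whose running time we do not bound, depends on the property.

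We also prove that the exponent $3/4$ is optimal, already for one distribution and constant $\eps$. Testing whether a distribution on $[n]$ is uniform outside its bins of mass at least $1/\sqrt n$ takes $O(\sqrt n\log n)$ samples and requires $\Omega(n^{3/8})$ quantum queries. The upper bound becomes false if either label-invariance or the margin $\eta$ is dropped.
\end{abstract}

\section{Introduction}

\subsection{Background}

A distribution tester receives samples from one or more unknown distributions, and must decide whether they have a given property or are far from having it~\cite{BFR13}. Early optimal testers were designed separately for each property. Diakonikolas and Kane~\cite{DK16} showed that many of them follow from one recipe: use a preliminary sample to neutralize the heavy bins, and then evaluate a fixed statistic. Their lower bounds show that the cost of the heavy bins is real. For example, it explains why closeness testing on $[n]$ takes $\Theta(n^{2/3})$ samples~\cite{CDVV14} while uniformity testing takes $\Theta(\sqrt n)$~\cite{Pan08}. (In this discussion the distance parameter is a constant.)

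When the samples are produced by a program, a quantum computer can run that program in superposition and in reverse. Uniformity can then be tested with $\Theta(n^{1/3})$ queries~\cite{BHH11,CFMW10,CKO24}, and closeness with $O(\sqrt n)$ queries~\cite{BHH11,GL20,LWL24}. The $\ell_1$-distance between two distributions can also be estimated with $O(\sqrt n)$ queries~\cite{BHH11}, compared with $\Theta(n/\log n)$ samples~\cite{VV11}.

The general theorems in this area are limitations. Symmetry rules out super-polynomial speedups~\cite{AA14,Cha19}, and in the model considered here the speedup is at most quadratic~\cite{TWZ25} (see also~\cite{CWZ25}). Recent frameworks give quantum lower bounds for whole families of problems~\cite{Wan26,KMSS26}. This leaves the opposite question: {\em is a quantum speedup guaranteed, and if so, how large is it?} In the spirit of~\cite{DK16}, one would like a single recipe that accelerates every tester.

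We answer this question for label-invariant properties of a fixed number of distributions. This class contains uniformity, closeness, and bounds on entropy, support size and distances.

\subsection{Notation}

Throughout, $k\ge1$ is fixed, and implied constants and degrees of polynomials may depend on $k$. The input is a tuple $p=(p^1,\dots,p^k)$ of distributions on $[n]$. For a bin $i\in[n]$ we write $p_i=(p^1_i,\dots,p^k_i)\in\R_+^k$. The $\ell_1$-norm of a vector $v$ is $|v|$, and $\|p-q\|_1=\sum_i|p_i-q_i|$. A {\em pseudo-tuple} is any element of $(\R_+^k)^n$, with no normalization.

A {\em problem} is a pair $(\cY,\cN)$ of disjoint sets of tuples. A tester must accept each $p\in\cY$, and reject each $p\in\cN$, with probability at least $2/3$. A set of tuples is {\em label-invariant} if it is closed under permutations of $[n]$, applied to all $k$ distributions at once. A problem is label-invariant if both of its sets are. We write $\cN^{\eta}$ for the set of tuples within distance $\eta$ of some member of $\cN$.

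A {\em sampler} for a distribution $\nu$ is any unitary $U$ with
\[
U\ket0=\sum_i\sqrt{\nu_i}\,\ket i\ket{\phi_i},
\]
where the $\ket{\phi_i}$ are arbitrary unknown unit vectors. A {\em query} is one controlled use of $U$ or $U^\dagger$. A quantum tester is given a sampler for each $p^j$, and must succeed for every choice of samplers. This is the standard purified, or source code, model~\cite{GL20,CKO24}. Quantum access to a function that maps a uniform seed to a sample is a special case.

For a property $\cP$, testing at distance $\eps$ is the problem in which $\cY=\cP$ and $\cN$ consists of the tuples at distance at least $\eps$ from $\cP$. We denote its sample complexity (per distribution) by $S_\eps(\cP)$ and its quantum query complexity by $Q_\eps(\cP)$.

\subsection{Our Contributions}

Our main result applies to any label-invariant problem that has a classical tester with a small margin on the ``NO'' side.

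\begin{theorem}\label{thm:main}
Fix $k$, and let $m\ge2$ and $0<\eta\le1/2$. Let $(\cY,\cN)$ be a label-invariant problem on $k$-tuples of distributions on $[n]$. If $(\cY,\cN^\eta)$ has a classical tester that draws $m$ samples from each distribution, then $(\cY,\cN)$ has a quantum tester that makes
\[
m^{3/4}\cdot\poly(\log m,1/\eta)
\]
queries. Moreover, the querying procedure depends only on $k,n,m,\eta$. With probability at least $9/10$, its output yields the correct answer to all such problems simultaneously.
\end{theorem}

The set $\cY$ is arbitrary, so the theorem covers both exact and tolerant testing. It concerns queries only. The last step of the tester is a search over $\cY$, which need not be computationally efficient.

Taking $\eta=\eps/2$ gives the upper bound below. The lower bound is that of Tang, Wright and Zhandry~\cite{TWZ25}, in the form stated in~\cite[Theorem 1.1]{CWZ25}.

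\begin{corollary}\label{cor:sandwich}
Fix $0<\eps\le1$. Every label-invariant property $\cP$ of one distribution satisfies
\[
\Omega\big(S_\eps(\cP)^{1/2}\big)\ \le\ Q_\eps(\cP)\ \le\ \tilde O\big(S_{\eps/2}(\cP)^{3/4}\big).
\]
The upper bound holds for every fixed number of distributions.
\end{corollary}

For example, the classical $O(n^{2/3})$ bound for closeness gives $\tilde O(\sqrt n)$ queries, which is the known quantum bound up to logarithmic factors. Some properties, such as uniformity, admit a larger speedup than the theorem provides. Our second result shows that no larger speedup holds in general.

\begin{theorem}\label{thm:lower}
Let $\cU_n$ be the set of distributions on $[n]$ whose bins of mass less than $1/\sqrt n$ all have the same mass. Then $S_\eps(\cU_n)=O(\sqrt n\log n/\eps^2)$ for every $0<\eps\le1$, whereas
\[
Q_{1/10}(\cU_n)=\Omega(n^{3/8}).
\]
The lower bound holds even with quantum access to a function $F:[M]\to[n]$ that maps uniform seeds to samples, provided $M$ is sufficiently large in terms of $n$.
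\end{theorem}

Thus $3/4$ is the exact worst-case exponent in Theorem~\ref{thm:main}. This holds for every $k$, since a property may ignore all but one distribution. Finally, Proposition~\ref{prop:necessary} shows that without label-invariance, or with $\eta=0$, there are problems with no polynomial speedup.

\subsection{Prior Techniques and Overview of our Approach}

A general way to test a label-invariant property is to sample a few bins and find their masses by amplitude estimation, as in~\cite{BHH11}. This costs about $\sqrt n$ queries, which is no gain when the sample complexity is itself about $\sqrt n$. The faster uniformity testers draw a classical sample and then estimate its collision rate quantumly~\cite{BHH11,CFMW10,CKO24}. They rely on the particular form of the collision statistic. To our knowledge, no earlier result improves on the trivial bound $Q\le S$ by a polynomial factor for all label-invariant properties.

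A label-invariant tester only needs the {\em fingerprint} of its sample, that is, the number of bins seen once, twice, and so on. We estimate expected fingerprints on a small part of the domain. We keep each bin with probability $\alpha$ and, following~\cite{BFR13,DK16}, use a sample to dispose of the heavy ones. We call what remains a {\em pool}.

About $\alpha m$ of $m$ samples land in the pool, and each can be generated with $\alpha^{-1/2}$ queries. So a superposition over all of them costs $m\sqrt\alpha$ queries. Reflecting about a product of $s$ states takes only about $\sqrt s$ reflections about single states, which is the saving behind quantum walk search~\cite{Amb07,MNRS11}. A reflection therefore costs about $\sqrt m$ queries. Restricting to the pool reduces the signal-to-noise ratio by a factor of $\sqrt\alpha$, and $\alpha^{-1/2}$ reflections restore it. The total is
\[
m\sqrt\alpha+\sqrt{m/\alpha},
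\]
which is $O(m^{3/4})$ at $\alpha=m^{-1/2}$. Belovs's $k$-distinctness algorithm~\cite{Bel12} also uses a small database enriched in collisions, and its exponents tend to the same value.

The main difficulty is that a pool does not represent the input to the accuracy the classical tester uses. The fluctuation caused by the choice of bins can far exceed the classical sampling noise. We cannot absorb it into the distance parameter, since the tester may reject inputs that are extremely close to $\cY$.

Instead, we take several pools and compare trimmed averages of them, an idea from robust statistics~\cite{KM97,ZJS22}. We show that if $p\in\cY$ and $q$ both explain the same observations, then a small change to $q$ alone makes it indistinguishable from $p$ with $m$ samples. All errors are thereby moved to the ``NO'' side, where we have a margin. The last step uses Poisson approximation of fingerprints, as in P.~Valiant's work~\cite{Val11}. His canonical tester also decides by searching for a consistent distribution. It applies to continuous properties and ignores the light bins, whereas the light bins carry the signal in the problems that matter here.

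For the lower bound we follow~\cite{DK16} in hiding a perturbation of the light bins behind randomly placed heavy bins. We analyze this instance by an adversary argument~\cite{HLS07}, with bookkeeping in the style of Zhandry's compressed oracle~\cite{Zha19}. The key estimate is that after $T$ queries, on average only $O(T^2/\sqrt n)$ bins are in a state outside the span of those produced by sampling.

\subsection{Organization}

Section~\ref{sec:upper} proves Theorem~\ref{thm:main}, with two routine approximation arguments placed in Appendix~\ref{app}. Section~\ref{sec:lb} contains the lower bounds.

\section{Our Reduction and its Analysis}\label{sec:upper}

\subsection{Histograms, Fingerprints and Pools}

Let $\delta=c\eta$ for a sufficiently small constant $c>0$. By increasing $m$, we may assume that the classical tester draws $m/2$ samples from each distribution, and that $m\ge\delta^{-C}$ for a sufficiently large constant $C$. This changes the claimed bound by a $\poly(1/\eta)$ factor. We set
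\begin{gather*}
\alpha=m^{-1/2},\qquad L=\lceil40\ln m\rceil,\qquad \lambda=mL^2,\qquad \tau=1/(mL),\\
\cT=\{t\in\mathbb Z_{\ge0}^k:1\le|t|\le L\},\qquad d=|\cT|+1,\qquad\gamma=1/(dL),\\
R=\lceil C_1d/\delta^2\rceil,\qquad\beta=100kR\alpha,
\end{gather*}
where $C_1$ is a large absolute constant. Since $m$ is large, we have $dR\le m^{0.1}$, $\beta\le1/8$, $\tau/\alpha\le\delta^2$ and $\tau\le\delta^{k+2}$.

All measures below are finitely supported measures on $\R_+^k$, and $\one_v$ is the unit point mass at $v$. The {\em histogram} of a pseudo-tuple $p$ is $h_p=\sum_i\one_{p_i}$. For a signed measure $\sigma$ we define the seminorm
\[
\|\sigma\|_W=\sup\Big\{\int g\,d\sigma:\ g(0)=0,\ |g(v)-g(v')|\le|v-v'|\text{ for all }v,v'\Big\}.
\]

\begin{fact}\label{fact:W}
(i) If $\sigma\ge0$, then $\|\sigma\|_W=\int|v|\,d\sigma$. (ii) For pseudo-tuples $p,q$, the quantity $\|h_p-h_q\|_W$ is the minimum of $\|p-q'\|_1$ over all relabelings $q'$ of $q$.
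\end{fact}

Part (i) is immediate. Part (ii) is Kantorovich duality combined with Birkhoff's theorem on doubly stochastic matrices.

Call $v\in\R_+^k$ {\em light} if $|v|\le\tau$. Let $\varphi(v)=e^{-\lambda|v|}$ if $v$ is light, and $\varphi(v)=0$ otherwise. We split the histogram as
\[
h_p^{\lo}=\sum_i\varphi(p_i)\one_{p_i},\qquad h_p^{\hi}=h_p-h_p^{\lo}.
\]

\begin{definition}
A {\em pool} for $p$ is a random set $H\subseteq[n]$ that contains each $i$ independently with probability $\alpha\varphi(p_i)$. For any set $H$ we write $\sigma_p(H)=\alpha^{-1}\sum_{i\in H}\one_{p_i}$.
\end{definition}

For a pool we have $\E[\sigma_p(H)]=h_p^{\lo}$. Since $\sum_i|p_i|=k$ and a pool contains only light bins,
\begin{equation}\label{eq:mass}
\E\|\sigma_p(H)\|_W\le k,\qquad\mathrm{Var}\big(\|\sigma_p(H)\|_W\big)\le k\tau/\alpha .
\end{equation}

Suppose that bin $i$ receives $\Poi(mp_i^j)$ samples of type $j$, independently for all $i$ and $j$. The {\em fingerprint} of $p$ is the random list that gives, for each $t\ne0$, the number of bins whose vector of counts is $t$. A bin with $p_i=v$ has count vector $t$ with probability
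\[
f_t(v)=\prod_{j=1}^ke^{-mv_j}\frac{(mv_j)^{t_j}}{t_j!}.
\]
Let $f:\R_+^k\to\R^d$ have coordinates $f_t$ for $t\in\cT$, and one more coordinate $f_*\equiv1$. We write $f(\sigma)=\int f\,d\sigma$.

\subsection{The Quantum Subroutines}

We use two standard tools.

\begin{fact}[Amplitude estimation~\cite{BHMT02}]\label{fact:AE}
Let $a=\|\Pi\ket\Psi\|^2$ for a known projector $\Pi$. Using one copy of $\ket\Psi$ and $O(K)$ controlled reflections about $\ket\Psi$, one can estimate $a$ to within $2\pi\sqrt a/K+\pi^2/K^2$ with probability at least $8/\pi^2$.
\end{fact}

\begin{fact}[Uniform amplification~\cite{GSLW19}]\label{fact:amp}
Let $A>1$ and $0<\xi<1/2$. Given a sampler for $\nu$ and an explicit set $H$ with $A\,\nu(H)\le1/4$, one can build a sampler on $H\cup\{\bot\}$ that outputs each $i\in H$ with probability $A'\nu_i$, for some $A'$ with $|A'/A-1|\le\xi$. Each use of it costs $O(\sqrt A\log(A/\xi))$ queries.
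\end{fact}

We always take $A=1/(4\beta)$ and $\xi=m^{-20}$, and call the result the {\em amplified sampler} on $H$. It costs $O(L/\sqrt\beta)$ queries. If $A'$ were exactly $A$, then $\Poi(x/A)$ draws from it would give each $i\in H$ an independent $\Poi(x\nu_i)$ count. We use at most $m^2$ draws at a time, so the difference between $A'$ and $A$ contributes $O(m^{-18})$ in total variation distance.

\begin{lemma}\label{lem:pool}
With $O(L\lambda\sqrt\beta)$ queries one can output a set $H$ with the following guarantee. Under a suitable coupling, except with probability $1/(100R)+m^{-10}$, the set $H$ equals a pool for $p$ and satisfies $p^j(H)\le\beta$ for all $j$.
\end{lemma}

\begin{proof}
Put each bin into a set $H_0$ independently with probability $\alpha$. By Markov's inequality, $\sum_jp^j(H_0)\le\beta$ except with probability $1/(100R)$. For each $j$, take $\Poi(\lambda/A)$ draws from the amplified sampler of $p^j$ on $H_0$. We cap the number of draws at twice its mean, which matters with probability $e^{-\Omega(\sqrt m)}$. Let $H$ consist of the bins of $H_0$ that were never drawn.

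In the ideal experiment, bin $i$ lies in $H$ independently with probability $\alpha e^{-\lambda|p_i|}$. This differs from a pool only when a bin that is not light survives, which has probability at most $(k/\tau)e^{-L}\le m^{-30}$.
\end{proof}

The next lemma is the source of the speedup.

\begin{lemma}\label{lem:reflect}
Let $\ket\phi=V\ket0$. The controlled reflection about $\ket\phi^{\otimes s}$ can be implemented to error $\xi\le1/2$ with $O(\sqrt s\log(1/\xi))$ uses of $V$ and $V^\dagger$.
\end{lemma}

\begin{proof}
The projectors onto $\ket\phi$ in the $s$ registers commute. Their joint eigenspaces are indexed by strings $x\in\{0,1\}^s$, where $x_a=1$ if register $a$ is orthogonal to $\ket\phi$. To query $x_a$, with $a$ in superposition, swap register $a$ into a fixed position, apply $V^\dagger$, flip the answer bit unless the register is $\ket0$, and undo the first two steps. Now compute the OR of $x$ by Grover search with failure probability $O(\xi^2)$, apply a sign, and uncompute. This has error at most $\xi$ on each eigenspace. It preserves the eigenspaces, so it has error at most $\xi$ on every state.
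\end{proof}

\begin{lemma}\label{lem:estimate}
Let $H$ be an explicit set with $p^j(H)\le\beta$ for all $j$, let $t\in\cT$, and let $y=f_t(\sigma_p(H))$. With $m^{3/4}\poly(L/\delta)$ queries one can estimate $y$ to within $\gamma(\sqrt y+1)$, except with probability $m^{-5}$.
\end{lemma}

\begin{proof}
Let $\mu=\alpha y=\sum_{i\in H}f_t(p_i)$, and note that $\mu=O(m)$. We must estimate $\mu$ to within $\gamma(\sqrt{\alpha\mu}+\alpha)$. Let $Z$ be the number of bins of $H$ with count vector $t$ in the Poisson experiment. It is a sum of independent indicators and has mean $\mu$.

Put $s=\lceil2m/A\rceil=O(\beta m)$. Let $V$ run the $k$ amplified samplers on $H$ side by side. Let $\ket\Psi$ consist of $s$ copies of $V\ket0$, together with a known state that encodes $k$ independent $\Poi(m/A)$ numbers capped at $s$. These numbers say how many draws of each type to use. Measuring $\ket\Psi$ then produces $Z$, up to $O(m^{-18})$ in total variation distance. Preparing $\ket\Psi$ costs $O(sL/\sqrt\beta)=O(Lm\sqrt\beta)$ queries. The known register can be checked for free, so by Lemma~\ref{lem:reflect} a reflection about $\ket\Psi$ with error $m^{-2}$ costs $O(L^2\sqrt{s/\beta})=O(L^2\sqrt m)$ queries.

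As in~\cite{Mon15}, we center $Z$ with one sample $Z_0$. Call a value {\em typical} if it is within $\sqrt{2\mu L}+L$ of $\mu$. By Bernstein's inequality, $Z$ is typical except with probability $2e^{-L}$, so we assume that $Z_0$ is typical. Then $\mu\le2Z_0+4L$ and $Z_0\le2\mu+2L$. Hence all typical values are within
\[
w:=4\sqrt{Z_0L}+8L=O(\sqrt{\mu L}+L)
\]
of $Z_0$. Let $z=\max(0,Z_0-w)$, let $\bar Z$ be $Z$ clipped to $[z,z+2w]$, and let $a=\E[\bar Z-z]/(2w)$. By the Cauchy--Schwarz inequality, $|z+2wa-\mu|=O(me^{-L/2})$. Also $a\le\min(1,\mu/(2w))$. Considering the cases $\mu\ge L$ and $\mu<L$ separately, we get $w\sqrt a=O(\sqrt{\mu L})$.

A rotation of one extra qubit, which needs no queries, turns $a$ into the probability of a measurement outcome, up to $O(m^{-18})$. Apply Fact~\ref{fact:AE} with $K=\lceil C_2\sqrt{L/\alpha}/\gamma\rceil\le m$, and take the median of $O(L)$ runs. The approximate reflections change the success probability of a run by $O(1/m)$. The resulting estimate of $\mu$ has error
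\[
O\big(\sqrt{\mu L}/K+L/K^2+m^{-8}\big)\le\gamma(\sqrt{\alpha\mu}+\alpha)
\]
when the constant $C_2$ is large. The number of queries is $O(L^2m\sqrt\beta+L^3K\sqrt m)$, which is $m^{3/4}\poly(L/\delta)$.
\end{proof}

The rest of the histogram is needed only coarsely. It can be learned by sampling bins and estimating their masses, as we verify in Appendix~\ref{app}.

\begin{lemma}\label{lem:heavy}
With $\sqrt m\,\poly(L/\delta)$ queries one can output a measure $\hat h$ such that $\|\hat h-h_p^{\hi}\|_W\le C_3\delta$ with probability at least $0.99$. Here $C_3$ depends only on $k$.
\end{lemma}

\subsection{The Tester}

A {\em summary} consists of a measure $\hat h$ and vectors $y_1,\dots,y_R\in\R^d$. We say that two distributions on $\R^d$ are {\em $\delta$-close on halfspaces} if the probabilities they give to any closed halfspace differ by at most $\delta$.

\begin{definition}\label{def:explain}
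A tuple $p$ {\em explains} a summary if $\|\hat h-h_p^{\hi}\|_W\le C_3\delta$, and there are sets $H_1,\dots,H_R$ of light bins of $p$ such that the measures $\sigma_r=\sigma_p(H_r)$ satisfy the following.
\begin{enumerate}
\item[(a)] For all $r$ we have $y_{r,*}=f_*(\sigma_r)$, and $|y_{r,t}-f_t(\sigma_r)|\le\gamma(\sqrt{f_t(\sigma_r)}+1)$ for all $t\in\cT$.
\item[(b)] For all $r$ we have $\|\sigma_r\|_W\le k+1$.
\item[(c)] The empirical distribution of $f(\sigma_1),\dots,f(\sigma_R)$ is $\delta$-close on halfspaces to the law of $f(\sigma_p(H))$, where $H$ is a pool for $p$.
\end{enumerate}
\end{definition}

\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm} Test-Label-Invariant

\smallskip
{\bf Input:} Samplers for $p^1,\dots,p^k$, the parameters $m,\eta$, and the set $\cY$.

{\bf Output:} With probability at least $9/10$, ``YES'' if $p\in\cY$ and ``NO'' if $p\in\cN$.
\begin{enumerate}
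\item Compute $\hat h$ using Lemma~\ref{lem:heavy}.
\item Generate independent sets $H_1,\dots,H_R$ using Lemma~\ref{lem:pool}.
\item For each $r$, set $y_{r,*}=|H_r|/\alpha$. For each $t\in\cT$, let $y_{r,t}$ be the estimate of $f_t(\sigma_p(H_r))$ given by Lemma~\ref{lem:estimate}.
\item Return ``YES'' if some tuple in $\cY$ explains $(\hat h,y_1,\dots,y_R)$, and ``NO'' otherwise.
\end{enumerate}
}}

\medskip
Steps 1--3 make $m^{3/4}\poly(L/\delta)$ queries and do not involve $\cY$ or $\cN$.

\begin{lemma}\label{lem:complete}
With probability at least $9/10$, the input explains the summary.
\end{lemma}

\begin{proof}
Except with probability $0.01+Rm^{-10}$, the sets $H_r$ agree with independent pools and satisfy the hypothesis of Lemma~\ref{lem:estimate}. The condition on $\hat h$ fails with probability at most $0.01$, and (a) fails with probability at most $dRm^{-5}$. By (\ref{eq:mass}) and Chebyshev's inequality, (b) fails with probability at most $Rk\tau/\alpha\le0.01$. Halfspaces in $\R^d$ have VC dimension $d+1$, so by the Vapnik--Chervonenkis theorem (c) fails with probability at most $0.01$.
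\end{proof}

Soundness rests on the following purely classical statement. Note that $p$ is left untouched in its conclusion.

\begin{proposition}\label{prop:sound}
Suppose that the tuples $p$ and $q$ explain the same summary. Then there is a pseudo-tuple $\tilde q$ with $\|\tilde q-q\|_1=O(\delta)$ such that the fingerprints of $p$ and $\tilde q$ are within total variation distance $1/10$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the event of Lemma~\ref{lem:complete}, which does not depend on the problem. If the input is in $\cY$, the algorithm returns ``YES''.

Suppose that the input is some $q\in\cN$ and that the algorithm returns ``YES''. Then some $p\in\cY$ explains the same summary. Take $\tilde q$ from Proposition~\ref{prop:sound}. Each of its $k$ components has total mass $1\pm O(\delta)$. Normalizing them gives a tuple $\bar q$ with $\|\bar q-q\|_1=O(\delta)\le\eta$, so $\bar q\in\cN^\eta$.

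Given a fingerprint, assign its count vectors to distinct uniformly random bins, put the samples of each type in random order, and give the first $m/2$ of each type to the classical tester. For both $p$ and $\tilde q$ there are enough samples except with probability $e^{-\Omega(m)}$. The tester then sees independent samples from a random relabeling of $p$ or of $\bar q$, respectively. These lie in $\cY$ and in $\cN^\eta$. Hence the two fingerprints are at total variation distance at least $1/3-e^{-\Omega(m)}$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sound}}

We first find a nonnegative measure that is close to $h_q^{\lo}$ but has nearly the expected fingerprint of $h_p^{\lo}$. We then substitute it for the light part of $p$.

The first step uses the following lemma, a vector version of the mean-cross lemma of~\cite{ZJS22}. The sets in its proof are, up to scaling, the zonoid trimmed regions of~\cite{KM97}.

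\begin{lemma}\label{lem:trim}
Let $X$ and $X'$ be random vectors in $\R^d$, defined on finite probability spaces, whose laws are $\rho$-close on halfspaces, where $0<\rho<1$. Then there are $[0,1]$-valued random variables $u$ and $u'$ on the respective spaces with $\E[u]=\E[u']=1-\rho$ and $\E[uX]=\E[u'X']$.
\end{lemma}

\begin{proof}
The set $K=\{\E[uX]:0\le u\le1,\ \E[u]=1-\rho\}$ and the analogous set $K'$ are compact and convex. If they are disjoint, some $\theta$ satisfies $\max_{x\in K}\langle\theta,x\rangle<\min_{x\in K'}\langle\theta,x\rangle$. Let $G$ and $G'$ be the quantile functions of $\langle\theta,X\rangle$ and $\langle\theta,X'\rangle$. The maximum equals $\int_\rho^1G$, and the minimum equals $\int_0^{1-\rho}G'$. But closeness on halfspaces gives $G'(s)\le G(s+\rho)$ for $0<s<1-\rho$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:fractional}
If $p$ and $q$ explain the same summary, there is a nonnegative measure $\kappa$, supported on light vectors, such that
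\begin{enumerate}
\item[(i)] $\|\kappa-h_q^{\lo}\|_W=O(\delta)$;
\item[(ii)] $f_*(\kappa)=f_*(h_p^{\lo})$, and $|f_t(\kappa)-f_t(h_p^{\lo})|\le5\gamma\big(\sqrt{f_t(h_p^{\lo})}+1\big)$ for all $t\in\cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_r$ and $\sigma'_r$ be the measures of Definition~\ref{def:explain} for $p$ and $q$. Let $\sigma=\sigma_p(H)$ and $\sigma'=\sigma_q(H')$, where $H$ and $H'$ are pools for $p$ and $q$.

Apply Lemma~\ref{lem:trim} to condition (c) for $p$. We get $u=u(H)\in[0,1]$ and weights $w_r\in[0,1]$, both of average $1-\delta$, such that
\begin{equation}\label{eq:trim1}
\E[uf(\sigma)]=\frac1R\sum_rw_rf(\sigma_r).
\end{equation}
Next, give the index $r$ probability $w_r/((1-\delta)R)$. This distribution is within total variation distance $\delta$ of uniform. By (c) for $q$, the resulting law of $f(\sigma'_r)$ is $2\delta$-close on halfspaces to the law of $f(\sigma')$. A second application of Lemma~\ref{lem:trim} gives $u'=u'(H')\in[0,1]$ and $w'_r\in[0,1]$ with
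\begin{equation}\label{eq:trim2}
(1-\delta)\E[u'f(\sigma')]=\frac1R\sum_rw_rw'_rf(\sigma'_r),\qquad\E[u']=1-2\delta,\qquad\frac1R\sum_rw_r(1-w'_r)\le2\delta.
\end{equation}
Define the nonnegative measure
\[
\kappa=(1-\delta)\E[u'\sigma']+\frac1R\sum_rw_r(1-w'_r)\sigma'_r+\E[(1-u)\sigma].
\]

To prove (i), note that by (\ref{eq:mass}) every $[0,1]$-valued random variable $\zeta$ satisfies
\[
\|\E[\zeta\sigma]\|_W\le k\,\E[\zeta]+\sqrt{k\tau/\alpha}=O(\E[\zeta]+\delta),
\]
and likewise for $\sigma'$. Taking $\zeta=1-(1-\delta)u'$ shows that the first term of $\kappa$ is within $O(\delta)$ of $\E[\sigma']=h_q^{\lo}$. Taking $\zeta=1-u$ shows that the third term has norm $O(\delta)$. The second term has norm at most $2\delta(k+1)$ by (b).

To prove (ii), use (\ref{eq:trim1}), (\ref{eq:trim2}) and $h_p^{\lo}=\E[u\sigma]+\E[(1-u)\sigma]$ to obtain
\[
f(\kappa)-f(h_p^{\lo})=\frac1R\sum_rw_r\big(f(\sigma'_r)-f(\sigma_r)\big).
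\]
The coordinate $*$ vanishes by (a). Fix $t\in\cT$, and write $x_r=f_t(\sigma_r)$ and $D_r=|f_t(\sigma'_r)-x_r|$. By (a) for both tuples,
\[
D_r\le\gamma\big(2\sqrt{x_r}+\sqrt{D_r}+2\big).
\]
Since $\sqrt{D_r}\le(D_r+1)/2$ and $\gamma\le1$, this gives $D_r\le5\gamma(\sqrt{x_r}+1)$. Finally, the Cauchy--Schwarz inequality and (\ref{eq:trim1}) give
\[
\frac1R\sum_rw_r\sqrt{x_r}\le\sqrt{\E[uf_t(\sigma)]}\le\sqrt{f_t(h_p^{\lo})}.\qedhere
\]
\end{proof}

The measure $\kappa$ may have fractional weights. We round it at random, using the following two statements. The first is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:round}
Let $\Xi$ be a finite sum of independent random measures, each of which is either zero or a unit point mass at a light vector. If $\|\E\,\Xi\|_W=O(1)$, then $\E\|\Xi-\E\,\Xi\|_W=O(\delta)$.
\end{lemma}

\begin{fact}[Roos~\cite{Roo99}; see also~\cite{Val11}]\label{fact:roos}
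Suppose that items $i$ independently receive at most one type each from a finite set $\cT$, where item $i$ receives type $t$ with probability $\pi_{it}$. The vector of type counts is within total variation distance $O(\sum_t\max_i\pi_{it})$ of a vector of independent $\Poi(\sum_i\pi_{it})$ variables. The implied constant is absolute.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Take $\kappa$ from Lemma~\ref{lem:fractional}. Put each bin $i$ into a set $I$ independently with probability $\varphi(p_i)$. For $i\notin I$ let $\tilde q_i=p_i$. For $i\in I$ draw $\tilde q_i$ independently from the probability measure $\kappa/f_*(\kappa)$. (If $f_*(\kappa)=0$, then $I$ is empty.) Since $f_*(\kappa)=\sum_i\varphi(p_i)$, the measures
\[
\Xi=\sum_{i\in I}\one_{p_i},\qquad\Xi'=\sum_{i\in I}\one_{\tilde q_i}
\]
have means $h_p^{\lo}$ and $\kappa$.

We first bound the distance to $q$. We have
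\[
h_{\tilde q}-h_q=(h_p^{\hi}-h_q^{\hi})+(\kappa-h_q^{\lo})+(\Xi'-\kappa)-(\Xi-h_p^{\lo}).
\]
The first term has norm at most $2C_3\delta$, because both measures are close to $\hat h$. Lemmas~\ref{lem:fractional} and~\ref{lem:round} handle the others, so $\E\|h_{\tilde q}-h_q\|_W=O(\delta)$.

Next we compare expected fingerprints. For light $v$ we have $f_t(v)\le c_t:=L^{-|t|}/\prod_jt_j!$, and $\sum_{t\ne0}c_t=e^{k/L}-1=O(1/L)$. If $Y$ is $f_t(\Xi)$ or $f_t(\Xi')$, then $Y$ is a sum of independent terms in $[0,c_t]$. Hence, unless $Y$ is identically zero,
\[
\E\big(\sqrt Y-\sqrt{\E Y}\big)^2\le\mathrm{Var}(Y)/\E Y\le c_t.
\]
The means $x=f_t(h_p^{\lo})$ and $x'=f_t(\kappa)$ satisfy $(\sqrt x-\sqrt{x'})^2\le\min(|x-x'|,(x-x')^2/x)$. By Lemma~\ref{lem:fractional}(ii) this is at most $10\gamma$: use the first bound if $x\le1$ and the second otherwise. Therefore
\[
\Delta:=\sum_{t\in\cT}\Big(\sqrt{f_t(\Xi)}-\sqrt{f_t(\Xi')}\Big)^2\quad\text{satisfies}\quad\E\Delta=O(1/L+d\gamma)=O(1/L).
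\]
By Markov's inequality we can fix $I$ and $\tilde q$ so that $\|h_{\tilde q}-h_q\|_W=O(\delta)$ and $\Delta=O(1/L)$.

The bins outside $I$ contribute identically distributed terms to the two fingerprints, independently of the bins in $I$. So it suffices to compare the contributions of $I$. A light bin $v$ receives more than $L$ samples with probability at most $(m|v|)^{L+1}\le m|v|L^{-L}$. Thus, except with probability $O(mL^{-L})$, all nonzero count vectors in $I$ belong to $\cT$. By Fact~\ref{fact:roos}, the two contributions are within $O(1/L)$ of products of Poisson laws with means $f_t(\Xi)$ and $f_t(\Xi')$. These two products have Hellinger affinity $e^{-\Delta/2}$, so their total variation distance is at most $\sqrt\Delta$. The fingerprints are therefore within distance $O(L^{-1/2})\le1/10$.

Finally, by Fact~\ref{fact:W}(ii) we can relabel $\tilde q$ so that $\|\tilde q-q\|_1=O(\delta)$. This does not change its fingerprint.
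\end{proof}

\section{Query Complexity Lower Bounds}\label{sec:lb}

\subsection{Lower Bound for Uniformity outside the Heavy Bins}

In this subsection we prove Theorem~\ref{thm:lower}. We may assume that $n$ is large. The exponent has a simple interpretation. To use $s$ samples as targets in a collision search, an algorithm should first discard those that fell in heavy bins, which costs about $(s\sqrt n)^{1/2}$ queries. The search then costs about $(n/s)^{1/2}$ queries. The two costs balance at $n^{3/8}$.

\subsubsection{The Classical Tester}

Draw $O(\sqrt n\log n)$ samples, and let $B$ be the set of bins with empirical frequency at least $1/(2\sqrt n)$. Thus $|B|\le2\sqrt n$. Let $p^B$ agree with $p$ on $B$ and spread the remaining mass evenly over $[n]\setminus B$. If $p\in\cU_n$, every bin has mass at least $1/\sqrt n$ or at most $2/n$. With high probability $B$ is then exactly the set of bins of the first kind, and $p^B=p$.

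With $O(\sqrt n/\eps^2)$ further samples, learn $p^B$ to $\ell_1$-error $\eps/4$, and reject if the estimate is more than $\eps/4$ away from $\cU_n$. Next, take fresh samples and replace each one that lands in $B$ by a uniform element of $[n]\setminus B$. The resulting distribution is at distance exactly $\|p-p^B\|_1$ from the uniform distribution on $[n]\setminus B$. Accept if it passes a uniformity test at distance $\eps/2$, which takes $O(\sqrt n/\eps^2)$ samples~\cite{DK16}.

If all steps succeed, every $p\in\cU_n$ is accepted, and every accepted $p$ is at distance less than $\eps$ from $\cU_n$.

\subsubsection{The Hard Instances}

Identify the domain with $\{0,1,\dots,n-1\}$, and set
\[
a=\frac2{\sqrt n},\qquad b=\frac1{4n},\qquad\theta=\frac b{a+b},
\]
so that $\theta a=(1-\theta)b$. For $X\in\{0,1\}$ we draw independent weights $r_1,\dots,r_{n-1}$ as follows.
\begin{itemize}
\item With probability $\theta$, bin $i$ has type $\mathsf H$ and $r_i=a$.
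\item Otherwise, if $X=0$, it has type $\mathsf L$ and $r_i=b$.
\item Otherwise, if $X=1$, it is equally likely to have type $\mathsf L$ with $r_i=2b$, or type $\mathsf Z$ with $r_i=0$.
\end{itemize}
Let $z_i=\sqrt{r_i}\,\omega_i$, where the $\omega_i$ are independent and uniform on the unit circle. Define
\[
D=\sum_{i\ge1}z_i\ket i\bra0,\qquad U=\exp(D-D^\dagger).
\]
Writing $\Sigma=\sum_ir_i$, we have
\[
U\ket0=\cos\sqrt\Sigma\,\ket0+\frac{\sin\sqrt\Sigma}{\sqrt\Sigma}\sum_{i\ge1}z_i\ket i.
\]
So $U$ is a sampler for a distribution $p$ that is proportional to $r$ outside bin $0$.

With probability $1-o(1)$ we have $\Sigma\in[0.4,0.6]$. In that case $p_0\ge0.4$, and the constant of proportionality lies in $[0.8,1]$. If $X=0$, it follows that $p\in\cU_n$.

If $X=1$, then with probability $1-o(1)$ at least $0.49n$ bins have mass $0$, and at least $0.49n$ bins have mass at least $0.4/n$. Any member of $\cU_n$ is constant outside at most $\sqrt n$ bins. Among the remaining bins there are $n/3$ disjoint pairs with one bin of each kind, and each pair contributes at least $0.4/n$ to the distance. Hence $p$ is $0.13$-far from $\cU_n$.

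It therefore suffices to prove the following.

\begin{proposition}\label{prop:lb}
Suppose that an algorithm makes $T$ queries to $U$. If it accepts with probability at least $0.65$ when $X=0$, and at most $0.35$ when $X=1$, then $T=\Omega(n^{3/8})$.
\end{proposition}

\subsubsection{The $\Omega(n^{3/8})$ Lower Bound}

We start with a single bin. Let $\mathcal H_X$ be the $L^2$ space of functions of its type and phase, under hypothesis $X$. This space has an orthonormal basis $\ket{c,\mathsf s}$, indexed by $c\in\mathbb Z$ and types $\mathsf s$, where $\ket{c,\mathsf s}$ is $\omega^c$ times the normalized indicator of $\mathsf s$. Multiplication by $z$ acts as
\[
z\ket{c,\mathsf s}=\sqrt{r(\mathsf s)}\,\ket{c+1,\mathsf s},
\]
and has norm $\sqrt a$.

For $c\ge0$, let $e_c^X$ be the function $z^c$, normalized. These vectors are orthonormal. One can think of $e_c^X$ as the state of a bin that has been sampled $c$ times and not otherwise examined. Let $P$ be the projector onto the orthogonal complement of $e_0^X$, and let $Q$ be the projector onto the orthogonal complement of all the $e_c^X$.

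\begin{lemma}\label{lem:J}
There is an isometry $J:\mathcal H_0\to\mathcal H_1$ with $Je_0^0=e_0^1$ such that the operators $E_0=zJ-Jz$ and $E_1=zJ^\dagger-J^\dagger z$ satisfy
\[
\|E_Xg\|^2\le O(b)\,\|Qg\|^2+O(b^2/a)\,\|Pg\|^2\qquad\text{for all }g\in\mathcal H_X.
\]
\end{lemma}

\begin{proof}
Let $\rho_0=b/a$ and $\rho_1=2b/a$. For $c\ge1$, the identity $\theta a=(1-\theta)b$ gives
\[
\E[r^c]=\theta a^c(1+\rho_X^{c-1}),\qquad e_c^X=\frac{\ket{c,\mathsf H}+\rho_X^{(c-1)/2}\ket{c,\mathsf L}}{\sqrt{1+\rho_X^{c-1}}}.
\]
We have $ze_c^X=s_c^Xe_{c+1}^X$, where $s_0^X=\sqrt{2\theta a}$ and
\[
s_c^X=\sqrt{a(1+\rho_X^c)/(1+\rho_X^{c-1})}\qquad(c\ge1).
\]
Thus $s_0^0=s_0^1$, and $|s_c^0-s_c^1|=O(b/\sqrt a)$ uniformly in $c\ge1$.

Let $\bar J$ send $\ket{0,\mathsf L}$ to $(\ket{0,\mathsf L}+\ket{0,\mathsf Z})/\sqrt2$, and send every other basis vector to the one with the same name. It is an isometry, and $\bar Je_c^0=e_c^1$ for $c=0,1$. Both $z\bar J-\bar Jz$ and $z\bar J^\dagger-\bar J^\dagger z$ have norm $O(\sqrt b)$. Indeed, they vanish on type $\mathsf H$, and $z$ has norm at most $\sqrt{2b}$ on the other types.

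For each $c\ge2$, rotate the plane spanned by $\ket{c,\mathsf H}$ and $\ket{c,\mathsf L}$ so as to take $\bar Je_c^0$ to $e_c^1$. All these angles are $O(\sqrt{b/a})$. Let $J$ be $\bar J$ followed by these rotations. Then $\|J-\bar J\|=O(\sqrt{b/a})$, and so $\|E_X\|=O(\sqrt b)$.

Moreover, $Je_c^0=e_c^1$ and $J^\dagger e_c^1=e_c^0$ for all $c\ge0$. Hence
\[
E_Xe_c^X=(s_c^{1-X}-s_c^X)\,e_{c+1}^{1-X}.
\]
These images are orthogonal, they have norm $O(b/\sqrt a)$, and the one with $c=0$ is zero. The lemma follows by writing $g=Qg+(1-Q)g$.
\end{proof}

We may assume that the algorithm measures only at the end. A query has the form $\exp(S\otimes(D-D^\dagger))$, where $S$ is a Hermitian operator on a control register with eigenvalues in $\{-1,0,1\}$. We regard it as the evolution $\psi'=S(D-D^\dagger)\psi$, run for one unit of time.

At time $t\in[0,T]$, the state of the algorithm is a function of all the types and phases. Under hypothesis $X$, this function is a unit vector $\psi_X(t)\in\mathcal W\otimes\mathcal H_X^{\otimes(n-1)}$, where $\mathcal W$ is the algorithm's space. Initially every bin is in the state $e_0^X$. Gates between queries act only on $\mathcal W$, and do not change any of the quantities below. A subscript $i$ indicates that an operator acts on bin $i$.

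\begin{lemma}\label{lem:count}
For $\psi=\psi_X(t)$ we have $\sum_i\|Q_i\psi\|^2\le at^2$ and $\sum_i\|P_i\psi\|^2\le3t$.
\end{lemma}

\begin{proof}
Let $\Pi$ be $P$ or $Q$, and let $y(t)=\sum_i\|\Pi_i\psi\|^2$, so that $y(0)=0$. The operators $\ket i\bra0$ have orthogonal ranges, so during a query
\[
y'=2\,\mathrm{Re}\Big\langle\psi,\ S\sum_i\ket i\bra0\otimes[\Pi,z]_i\,\psi\Big\rangle\le2\Big(\sum_i\|[\Pi,z]_i\psi\|^2\Big)^{1/2}.
\]
The closed span of the $e_c^X$ is invariant under $z$. Therefore $Qz=QzQ$, and $[Q,z]=-(1-Q)zQ$. For $\Pi=Q$ this gives $y'\le2\sqrt{ay}$, and hence $y\le at^2$. For $\Pi=P$ we have $\|[P,z]\|^2\le4\E[r]\le2/n$, and hence $y'\le2\sqrt2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Let $\mathbf J=J^{\otimes(n-1)}$ and $w(t)=\langle\psi_1(t),\mathbf J\psi_0(t)\rangle$, so that $w(0)=1$. During a query,
\[
w'=-\langle\psi_1,S(D\mathbf J-\mathbf JD)\psi_0\rangle-\langle S(D\mathbf J^\dagger-\mathbf J^\dagger D)\psi_1,\psi_0\rangle.
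\]
The operator $D\mathbf J-\mathbf JD$ is the sum over $i$ of $\ket i\bra0$, tensored with $E_0$ on bin $i$ and with $J$ on all other bins. The second operator has the same form with $E_1$ and $J^\dagger$. The summands have orthogonal ranges, and $J$ and $J^\dagger$ are contractions. Lemmas~\ref{lem:J} and~\ref{lem:count} now give
\[
|w'|\le\sum_{X\in\{0,1\}}\Big(\sum_i\|(E_X)_i\psi_X\|^2\Big)^{1/2}=O\big(\sqrt{ab}\,T+b\sqrt{T/a}\big)=O(Tn^{-3/4}).
\]
Thus $|w(T)|\ge1-O(T^2n^{-3/4})$.

Let $\pi_X$ be the acceptance probability under hypothesis $X$. The accepting projector acts only on $\mathcal W$, so it commutes with $\mathbf J$. Hence
\[
|w(T)|\le\sqrt{\pi_0\pi_1}+\sqrt{(1-\pi_0)(1-\pi_1)}\le0.96.
\]
We conclude that $T^2=\Omega(n^{3/4})$.
\end{proof}

\subsubsection{Samplers Given by Functions}

It remains to prove the last sentence of Theorem~\ref{thm:lower}. We first note that $U$ can simulate a random function $F:[M]\to[n]$ whose values are independent draws from $p$. Keep $M$ registers, each initially $\ket0$. To answer a query at seed $x$, apply $U$ to register $x$, add its content to the answer register, and apply $U^\dagger$. This takes two queries. After conjugation by $U^{\otimes M}$, it is a query to a table in the state $(U\ket0)^{\otimes M}$, which is a purification of $F$.

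Fix $n$, let $M\to\infty$, and consider a tester that makes $T\le n$ queries. With probability tending to $1$, the distribution defined by $F$ is within $o(1)$ of $p$. So if $p$ is $0.13$-far from $\cU_n$, that distribution is $1/10$-far.

If $X=0$ and $\Sigma\in[0.4,0.6]$, we correct $F$ as follows. For each bin of type $\mathsf L$, redirect a uniformly random subset of its preimages to bin $0$, so that all such bins have as many preimages as the smallest one. The corrected function defines a member of $\cU_n$. Given a typical $F$, each seed is altered with probability $\xi=o(1)$. By the hybrid argument~\cite{BBBV97}, the acceptance probability changes by $O(T\sqrt\xi)=o(1)$ in expectation.

The tester thus gives an algorithm with $2T$ queries to which Proposition~\ref{prop:lb} applies. This completes the proof of Theorem~\ref{thm:lower}.

\subsection{Lower Bounds without the Margin or the Symmetry}

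Both hypotheses of Theorem~\ref{thm:main} are needed, by simple reductions from known lower bounds.

\begin{proposition}\label{prop:necessary}
(i) There is a label-invariant problem on $[n]$ that can be solved with $O(n\log n)$ samples and requires $\Omega(n)$ quantum queries. (ii) There are a constant $\eps_0>0$ and properties $\cP_n$ of one distribution on $[2n]$, not label-invariant, with $S_\eps(\cP_n)=O(n/\eps^2)$ for all $0<\eps\le1$ and $Q_{\eps_0}(\cP_n)=\Omega(n)$.
\end{proposition}

\begin{proof}
For (i), given $x\in\{0,1\}^{n-1}$, give each bin $i<n$ mass $x_i/(2n)$ and put the remaining mass on bin $n$. Let $\cY$ and $\cN$ consist of the relabelings of these distributions for $x$ of even and odd weight. With high probability, $O(n\log n)$ samples reveal the whole support. A sampler can be built from $O(1)$ queries to $x$, and parity requires $\Omega(n)$ quantum queries~\cite{BBC01}.

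For (ii), there are properties of $n$-bit strings that require $\Omega(n)$ quantum queries to test at a constant distance~\cite{BFNR08}. Encode a string $x$ as the uniform distribution on $\{(i,x_i):i\in[n]\}$. The $\ell_1$-distance between encodings is twice the relative Hamming distance, and a sampler again takes $O(1)$ queries. The classical bound follows by learning the distribution.
\end{proof}

\appendix

\section{Deferred Proofs from Section~\ref{sec:upper}}\label{app}

Both proofs use the same discretization. For each integer $\ell$, divide the shell $\{v\in\R_+^k:2^\ell<|v|\le2^{\ell+1}\}$ into $O(\delta^{-k})$ cells of $\ell_1$-diameter at most $\delta2^\ell$. Choose a point $v_B$ in each cell $B$. Then $|v-v_B|\le\delta|v|$ for every $v\in B$.

\subsection{Proof of Lemma~\ref{lem:heavy}}

Let $\chi(x)=(1-e^{-\lambda x})/x$. Define the measure $\Gamma(v)=k\,\chi(|v|)\one_v$ for $v\ne0$, and let $\Gamma(0)=0$. With one query we can draw a bin $i$ with probability $|p_i|/k$. For such a bin,
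\[
\E[\Gamma(p_i)]=\sum_i(1-e^{-\lambda|p_i|})\one_{p_i},
\]
which is within $ke^{-L}\le\delta$ of $h_p^{\hi}$ in $\|\cdot\|_W$.

We need two bounds on $\Gamma$:
\begin{equation}\label{eq:Gamma}
\|\Gamma(v)\|_W\le k\min(1,\lambda|v|),\qquad\|\Gamma(v)-\Gamma(v')\|_W\le2k\delta\quad\text{if }|v-v'|\le\delta|v|.
\end{equation}
The first is clear. For the second, $\chi(x)$ is decreasing and $x\chi(x)$ is increasing, so $x'|\chi(x)-\chi(x')|\le\chi(x)|x-x'|$. The difference in (\ref{eq:Gamma}) therefore has norm at most $2k\chi(|v|)\,|v-v'|\le2k\delta$.

Draw $R'=O(L\delta^{-k-2})$ bins. For each drawn bin $i$, estimate the coordinates of $p_i$ using Fact~\ref{fact:AE} with $K=O(\sqrt\lambda\,\delta^{-3/2})$, taking medians of $O(L)$ runs. With probability at least $0.995$, all the estimates $\hat p_i$ satisfy
\[
|\hat p_i-p_i|\le\delta\max(|p_i|,\delta/\lambda).
\]
By (\ref{eq:Gamma}), this implies $\|\Gamma(\hat p_i)-\Gamma(p_i)\|_W=O(\delta)$, whether or not $|p_i|\ge\delta/\lambda$. We output the average $\hat h$ of the measures $\Gamma(\hat p_i)$.

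To bound the sampling error, define $\bar\Gamma(v)=0$ if $|v|<\delta/\lambda$, and otherwise $\bar\Gamma(v)=\Gamma(v_B)$, where $B$ is the cell of $v$. By (\ref{eq:Gamma}), $\|\bar\Gamma(v)-\Gamma(v)\|_W=O(\delta)$. The random measure $\bar\Gamma(p_i)$ takes $O(L\delta^{-k})$ values, each of norm at most $k$. With probability at least $0.995$, its empirical law on $R'$ draws is within total variation distance $\delta$ of its true law. Its empirical average is then within $2k\delta$ of its mean.

Adding these errors gives $\|\hat h-h_p^{\hi}\|_W=O(\delta)$. The number of queries is $O(R'KL)=\sqrt m\,\poly(L/\delta)$.\qed

\subsection{Proof of Lemma~\ref{lem:round}}

Atoms at the origin do not affect $\|\cdot\|_W$. Move every other atom of $\Xi$ and of $\E\,\Xi$ to the chosen point of its cell. The expected change in norm is at most $2\delta\|\E\,\Xi\|_W=O(\delta)$.

Let $N_B$ be the number of atoms of $\Xi$ in cell $B$. It is a sum of independent indicators, so $\E|N_B-\E N_B|\le\sqrt{\E N_B}$. Summing over the cells that contain a light vector, the remaining expected error is at most
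\[
\sum_B|v_B|\sqrt{\E N_B}\le\Big(\sum_B|v_B|\Big)^{1/2}\Big(\sum_B|v_B|\,\E N_B\Big)^{1/2}.
\]
The first sum is $O(\tau\delta^{-k})$, by a geometric series over the shells. The second is $O(\|\E\,\Xi\|_W)=O(1)$. Since $\tau\le\delta^{k+2}$, the right-hand side is $O(\delta)$.\qed

\end{document}
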